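# How Accurate Must Learned Scores Be for Cross Matching? Sharp Thresholds under Bounded Score Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross Matching estimates a treatment effect by nearest-neighbor matching on cross-fitted propensity and prognostic scores. Its theory allows score errors of order $o(n^{-1/4})$, but requires the *learned* scores to have a Lipschitz density. We determine the exact cost of requiring smoothness only of their *limit*. The limit is assumed to contain both true scores and to have a regular density in dimension $d\ge2$. The learned scores need only be bounded, have a bounded density, and have $L_2$ error at most $\delta_n$, where $n^{-1/2}\ll\delta_n\ll1$. For every deterministic number of matches with $\log n\ll M_n\ll n$, we find the exact order of the worst-case bias. With the best such $M_n$, efficiency of raw matching is guaranteed if and only if $\delta_n=o(n^{-5/12})$ for $d=2$, and $\delta_n=o(n^{-3/8})$ for $d=3$. An equally accurate regression adjustment cannot relax the requirement beyond $n^{-3/8}$. The lower bounds hold for one explicit distribution, even when the propensity score is known exactly.

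## 1 Introduction

### 1.1 Background

Double-score matching compares each treated unit with controls that resemble it in both the propensity score (Rosenbaum and Rubin, 1983) and the prognostic score (Hansen, 2008). The Cross Matching procedure of Zhao and Jin (2026) learns $d$ candidate scores on one half of the sample and matches on them in the other half. For $d\in\{2,3\}$, their efficiency theorem needs no regression adjustment and allows both score errors to be $o(n^{-1/4})$. This is the rate familiar from double machine learning (Chernozhukov et al., 2018).

One of their conditions has no counterpart in double machine learning. Their Assumption 2.2(b) asks that the learned score vector have a Lipschitz density, with a constant that does not grow with $n$. Prediction accuracy does not control this constant, because a small error that oscillates quickly changes the density substantially. One would prefer to assume regularity of the fixed scores being estimated, and to ask the learner mainly for a convergence rate. This paper determines how far the theory can be improved in that direction.

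### 1.2 Related Work

For fixed matching variables, Abadie and Imbens (2006) identified the dependence of matching bias on dimension. Viel et al. (2025) bound the bias by a multiple of $(M_n/n)^{2/d}$ for $d\ge2$ under Lipschitz densities, and obtain efficiency for $d\le3$. Viel (2026) treats unbounded supports, and Jin (2026) treats optimal matching without replacement. Lin et al. (2023) show that reuse counts estimate a density ratio when $M_n$ diverges.

For estimated matching variables, Abadie and Imbens (2016) and Yang and Zhang (2023) derive limit laws with parametric scores. Cattaneo et al. (2025) give sufficient conditions for regression-adjusted matching on an estimated transformation of the covariates. Their work and that of Zhao and Jin (2026) are the closest to ours. Neither determines what score accuracy is necessary.

Our formulation follows the structure-agnostic analyses of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), which describe a nuisance estimate by its $L_2$ error. There, doubly robust estimators attain the optimal remainder, the product of the two errors. For matching, two questions remain:

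1. **How large a bias can scores of a given accuracy produce?** The errors alter the matched sets, so the usual expansion of an estimating equation does not apply.
2. **Can tuning restore the $n^{-1/4}$ rate?** The analyst may change the number of matches or add a regression adjustment.

### 1.3 Our Contributions

We work with regular limiting scores that contain the truth, bounded learned scores with a bounded density and error $\delta_n\gg n^{-1/2}$, and deterministic $M_n$ with $\log n\ll M_n\ll n$. Write $a_n\asymp(M_n/n)^{1/d}$ for the matching radius.

1. **The exact worst-case bias.** For raw matching it has order
$$a_n^2+\delta_n\min(1,\delta_n/a_n)^{\kappa},\qquad \kappa=\tfrac12\ \text{ for } d=2,\qquad \kappa=1\ \text{ for } d\ge3.$$
The upper bound needs no smoothness, positivity or boundary regularity of the learned density. We also find the exact order under regression adjustment.

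2. **Sharp thresholds for efficiency.** Optimizing over $M_n$ gives the thresholds $n^{-5/12}$ for $d=2$ and $n^{-3/8}$ for $d=3$. With an adjustment of accuracy $\delta_n$, both thresholds are $n^{-3/8}$.

3. **Examples in which the product of errors is zero.** Our lower bounds alter only the prognostic score. The learned score vector is a one-to-one function of the oracle vector, has the same support, and has a density within a factor of two of the oracle density.

Section 2 gives the setting, Section 3 states and interprets the results, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Cross Matching with Regular Limiting Scores

### 2.1 Problem Setup and Notation

We observe $n$ independent copies of $O=(X,T,Y)$ from a fixed law, with $T\in\{0,1\}$ and $Y=Y(T)$. The target is $\tau=\mathbb E[Y(1)-Y(0)\mid T=1]$. Put $e(x)=\mathbb P(T=1\mid X=x)$, $m_0(x)=\mathbb E[Y(0)\mid X=x]$ and $\pi_z=\mathbb P(T=z)$. The symbols $P_z$ and $\mathbb E_z$ refer to the law given $T=z$, and $\|\cdot\|_{0,2}$ is the $L_2(P_0)$ norm. The covariate density ratio is $r_X=\pi_0e/\{\pi_1(1-e)\}$.

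The efficient influence function (Hahn, 1998) is
$$\phi(O)=\frac T{\pi_1}\{Y-m_0(X)-\tau\}-\frac{1-T}{\pi_0}r_X(X)\{Y-m_0(X)\}.$$
An estimator is called *efficient* if it equals $\tau+n^{-1}\sum_i\phi(O_i)+o_p(n^{-1/2})$.

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $\omega_d$ for the volume of the unit ball. Constants, including those implicit in $\lesssim$ and $\asymp$, depend neither on $n$ nor on the learned scores.

### 2.2 Cross Matching Estimator

Split the sample into two equal folds. One fold supplies a score map $\hat s:\mathcal X\to\mathbb R^d$, including any standardization, and an adjustment $\hat g:\mathbb R^d\to\mathbb R$. The other fold has $n_1$ treated units and $n_0$ controls. Let $\mathcal J(x)$ index the $M=M_n$ controls whose scores are nearest to $\hat s(x)$. The fold estimate is
$$\frac1{n_1}\sum_{i:T_i=1}\Big[Y_i-\hat g(\hat s(X_i))-\frac1M\sum_{j\in\mathcal J(X_i)}\{Y_j-\hat g(\hat s(X_j))\}\Big].$$
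Exchanging the folds and averaging gives $\hat\tau_{\rm RA}$. Taking $\hat g=0$ gives the raw estimator $\hat\tau$.

For a function $q$ of the covariates, the matching discrepancy is
$$D(q)=\frac1{n_1}\sum_{i:T_i=1}\Big\{\frac1M\sum_{j\in\mathcal J(X_i)}q(X_j)-q(X_i)\Big\}.$$
Let $\mathcal B(q)$ be its mean given the training fold and the treatment indicators. The conditional bias of the fold estimate is $-\mathcal B(m_0-\hat g\circ\hat s)$.

Put $N=\pi_0n/2$ and $a_n=(M_n/N)^{1/d}$. Statements about $\mathcal B$ hold uniformly over $|n_0-N|\le N/\sqrt{M_n}$. This event has probability tending to one when $M_n=o(n)$.

### 2.3 Assumptions

**Assumption 2.1 (Identification and moments).** Treatment is unconfounded given $X$, and $e$ is bounded away from zero and one. Also, $\mathbb E[Y(1)^2]<\infty$ and $\mathbb E[Y(0)^2\mid X]$ is bounded.

**Assumption 2.2 (Limiting scores).** There is a fixed map $s^*:\mathcal X\to\mathbb R^d$, $d\ge2$, such that $S=s^*(X)$ has the following properties.

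(a) $m_0(X)=\beta_0+\beta^\top S$, and $r_X(X)=r(S)$ for a Lipschitz function $r$.

(b) Under $P_0$, $S$ has compact support $\mathcal S$ and a density $f$ that is positive and Lipschitz on $\mathcal S$.

(c) For $0<\rho\le1$, we have $\mathrm{Leb}\{B(s,\rho)\cap\mathcal S\}\gtrsim\rho^d$ for all $s\in\mathcal S$, and $\mathrm{Leb}\{s\in\mathcal S:\mathrm{dist}(s,\mathcal S^c)\le\rho\}\lesssim\rho$.

Part (a) holds when $m_0$ and $\operatorname{logit}e$ are coordinates of $s^*$, up to standardization. Parts (b) and (c) are the score-space conditions of Zhao and Jin (2026), now placed on the limit.

**Assumption 2.3 (Rates).** The deterministic sequences $M_n$, $\delta_n$ and $\gamma_n>0$ satisfy $M_n/\log n\to\infty$, $M_n/n\to0$, $\delta_n\to0$, $\sqrt n\,\delta_n\to\infty$ and $\gamma_n\to0$.

Fix $C_*\ge2\sup f$ with $\mathcal S\subset B(0,C_*)$. Let $\mathfrak S(\delta)$ consist of the measurable maps $\hat s$ such that
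$$\|\hat s-s^*\|_{0,2}\le\delta,\qquad |\hat s(X)|\le C_*\ \text{ a.s.},\qquad \hat s(X)\text{ has a density }\hat f\le C_*\text{ under }P_0 .$$
A learner is *admissible* if, with probability tending to one, both of its score maps lie in $\mathfrak S(\delta_n)$. For the adjusted estimator we also require $\|\hat g\circ\hat s-m_0\|_{0,2}\le\gamma_n$ on that event.

The lower bounds use one law in each dimension.

**Example 2.4.** Let $X\in[0,1]^d$ have density proportional to $\max(1,2x_1)\{1+\exp(x_2)\}$, and let $\operatorname{logit}e(x)=x_2$. Let $Y(1)=Y(0)$ equal $X_1$ plus an independent standard normal error. Let $s^*(X)$ be $X$ with each coordinate standardized. Thus the first score is the true prognostic score and the second is the true propensity logit. Assumptions 2.1 and 2.2 hold.

## 3 Theoretical Results

### 3.1 Main Results

With $\kappa=\min\{1,(d-1)/2\}$, define
$$\Lambda_n=a_n^2+\delta_n\Big(1\wedge\frac{\delta_n}{a_n}\Big)^{\kappa},\qquad \Gamma_n=\gamma_n\Big\{\sqrt{a_n}+\Big(1\wedge\frac{\delta_n}{a_n}\Big)\Big\}.$$

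**Theorem 3.1 (Worst-case bias).** *Suppose Assumptions 2.1–2.3 hold and $n$ is sufficiently large.*

*(a) **Upper bounds.** Every $\hat s\in\mathfrak S(\delta_n)$ satisfies $|\mathcal B(m_0)|\lesssim\Lambda_n$. If $\|\hat g\circ\hat s-m_0\|_{0,2}\le\gamma_n$, then $|\mathcal B(m_0-\hat g\circ\hat s)|\lesssim\Gamma_n$.*

*(b) **Lower bounds.** In Example 2.4, each bound in (a) is attained up to a constant by a nonrandom choice of $\hat s$, respectively $(\hat s,\hat g)$. The sign of the bias does not depend on $n_0$. The map $\hat s$ is one-to-one, agrees with $s^*$ outside the prognostic coordinate, and satisfies $f/2\le\hat f\le3f/2$.*

*If $d=2$ and $\delta_n/a_n\to0$, the map for raw matching can also be taken infinitely differentiable, with $\sup|\hat s-s^*|\le\delta_n$.*

These maps meet every score-space condition of Zhao and Jin (2026) except the Lipschitz condition. Their propensity error is zero, so the product-rate condition holds trivially.

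**Theorem 3.2 (Efficiency and its failure).** *Suppose Assumptions 2.1–2.3 hold.*

*(a) **Raw matching.** If $\sqrt n\Lambda_n\to0$, then $\hat\tau$ is efficient for every admissible learner. Otherwise, Example 2.4 has an admissible learner with the exact propensity score for which $\sqrt n(\hat\tau-\tau)$ does not converge to $N(0,\mathbb E\phi^2)$. For this learner, $\sqrt n|\hat\tau-\tau|\to_p\infty$ if $\sqrt n\Lambda_n\to\infty$.*

*(b) **Regression-adjusted matching.** If $\delta_n/a_n\to0$ and $\sqrt n\Gamma_n\to0$, then $\hat\tau_{\rm RA}$ is efficient for every admissible learner. If $\sqrt n\Gamma_n\to\infty$, Example 2.4 has an admissible learner with the exact propensity score for which $\sqrt n|\hat\tau_{\rm RA}-\tau|\to_p\infty$.*

Increasing $M_n$ protects against score errors but increases the geometric bias. Balancing the two gives the thresholds.

**Corollary 3.3 (Sharp accuracy thresholds).** *Suppose Assumptions 2.1 and 2.2 hold, $\gamma_n=\delta_n\to0$, and $\sqrt n\,\delta_n\to\infty$. Define $\delta_n^*$ by the table.*

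| Estimator | Dimension | Best radius $a_n$ | Worst-case bias at that radius | Threshold $\delta_n^*$ |
|---|---|---|---|---|
| Raw | $2$ | $\delta_n^{3/5}$ | $\delta_n^{6/5}$ | $n^{-5/12}$ |
| Raw | $3$ | $\delta_n^{2/3}$ | $\delta_n^{4/3}$ | $n^{-3/8}$ |
| Adjusted | $2$ or $3$ | $\delta_n^{2/3}$ | $\delta_n^{4/3}$ | $n^{-3/8}$ |

*(a) If $\delta_n=o(\delta_n^*)$, some $M_n$ satisfying Assumption 2.3 makes the estimator efficient for every admissible learner. For raw matching in Example 2.4, the converse also holds.*

*(b) Suppose $\delta_n/\delta_n^*\to\infty$. For every $M_n$ satisfying Assumption 2.3, Example 2.4 has an admissible learner for which $\sqrt n$ times the absolute estimation error diverges in probability. For the adjusted estimator this holds, with $\delta_n^*=n^{-3/8}$, in every dimension $d\ge2$.*

### 3.2 Dimension and Practical Implications

The exponents have a geometric explanation, which the appendix makes rigorous. If every matching neighborhood had the same radius, the displacements from $x$ to $y$ and from $y$ to $x$ would cancel to first order, however rough the density. Score errors of size $\delta$ change the radii by a relative amount $\delta/a$. The cancellation therefore fails on a thin shell at the edge of each neighborhood.

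What matters is how unevenly the controls are spread over this shell. Errors with wavelength $a$ give an imbalance of order $\delta/a$. Errors with wavelength $\delta$ change the density by a constant amount, which averaging over a sphere reduces to $(\delta/a)^{(d-1)/2}$. The short wavelengths dominate in the plane, and this produces $\kappa=1/2$.

**An extra score can help.** Appending an independent uniform variable to a two-dimensional score preserves our assumptions and the efficiency bound. With $M_n$ retuned, it relaxes the requirement for raw matching from $o(n^{-5/12})$ to $o(n^{-3/8})$. The standard nonparametric rate $n^{-2/5}$ lies between these thresholds.

**Few matches give no protection.** When $a_n\lesssim\delta_n$, the worst-case raw bias is of first order in $\delta_n$. For $d=2$ and the choice $M_n=\lceil n^{1/10}\rceil$ in the simulations of Zhao and Jin (2026), this occurs whenever $\delta_n\gtrsim n^{-9/20}$.

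**Adjustment has a boundary cost.** The term $\gamma_n\sqrt{a_n}$ is present even when $\hat s=s^*$. Hence the condition $a_n\gamma_n=o(n^{-1/2})$ in Theorem 3.1(b)(ii) of Zhao and Jin (2026) is not sufficient as stated. Their Lemma A.3 uses a uniform bound on the expected matching weights that fails near the boundary of the support, as our Lemma A.6 shows. Our proofs do not use their results.

## 4 Discussion

Among bounded learned scores with a bounded density, Cross Matching needs more accuracy than doubly robust weighting. No choice of $M_n$ allowed by Assumption 2.3 closes the gap, and neither does an equally accurate regression adjustment. At the stronger rates in Corollary 3.3, efficiency needs no smoothness of the learner.

The lower bounds concern this estimator and its worst case. The unfavorable learners are constructed with knowledge of $M_n$, and we do not claim that a particular forest or spline fit behaves like them. They show that an efficiency theorem at slower rates must use further information about the learner. The lower bounds carry over to any larger class of learners, but our upper bounds do not cover discrete scores. We also leave open data-dependent choices of $M_n$, and limiting scores without a $d$-dimensional density.

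## A Proofs

We condition on the training fold and the treatment indicators, and fix $\hat s\in\mathfrak S(\delta)$. Write $\hat S=\hat s(X)$ and $\Delta=\hat S-S$, and let $\hat\mu$ be the law of $\hat S$ under $P_0$. Overlap gives $P_1\le CP_0$ on the covariate space.

### A.1 Proof of Theorem 3.1(a)

For $u\in(0,1)$, let $R_u(x)$ be the largest radius with $\hat\mu\{B(x,R_u(x))\}=u$. Say that $x$ *reaches* $y$ if $|y-x|\le R_u(x)$. Define the mean displacement and the population matching weight by
$$v_u(x)=\frac1u\int_{B(x,R_u(x))}(y-x)\hat f(y)\,dy,\qquad w_u(y)=\frac1uP_1(\hat S\text{ reaches }y).$$
Put $b_u(q)=\mathbb E_0[\{w_u(\hat S)-r_X\}q(X)]$. Since $m_0=\beta_0+\beta^\top\hat S-\beta^\top\Delta$, Fubini's theorem gives
$$b_u(m_0)=\beta^\top\mathbb E_1v_u(\hat S)-\mathbb E_0[\{w_u(\hat S)-r_X\}\beta^\top\Delta].\tag{A.1}$$

We use the cones of Stone (1977). For any $y$, cover $\mathbb R^d\setminus\{y\}$ by a fixed number of cones with apex $y$ and angular diameter less than $\pi/3$. For $x,z$ in the same cone,
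$$|z-y|\le|x-y|\quad\Longrightarrow\quad|z-x|<|y-x|.\tag{A.2}$$

**Lemma A.1 (Mixture representation).** *We have $\mathcal B(q)=\mathbb E\,b_U(q)$ with $U\sim\mathrm{Beta}(M+1,n_0-M)$. Moreover, $P_0(\hat S\text{ reaches }y)\lesssim u$, so $w_u\lesssim1$.*

*Proof.* For a treated unit with score $x$, the variables $Z_j=\hat\mu\{B(x,|\hat S_j-x|)\}$ of the controls are independent and uniform. The matches have the $M$ smallest values. Given that the next value is $u$, the matches form an independent sample from $P_0$ conditioned on $|\hat S-x|\le R_u(x)$. Averaging over $x$ and $u$ proves the first claim.

If $x$ reaches $y$, then by (A.2) its cone, truncated at distance $|x-y|$, has mass at most $u$. Thus the points of each cone that reach $y$ have mass at most $u$. □

Write $U=(a_nt)^d$. The beta moments and $|n_0-N|\le N/\sqrt M$ give $\mathbb E(t^d-1)^2\lesssim1/M$ and $\mathbb Et^{-d}\lesssim1$. Hence
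$$\mathbb E(t-1)^2\lesssim1/M,\qquad \mathbb E(t^4+t^{-2})\lesssim1.\tag{A.3}$$

**Lemma A.2 (Matching radii).** *Let $a=u^{1/d}$. For some constant $C_0$,*
$$\mathbb E_0R_u(\hat S)^2\lesssim a^2+\delta^2,\qquad \mathbb E_0\{R_u(\hat S)-C_0a\}_+\lesssim\delta^2/a.$$

*Proof.* We have $R_u(\hat S)\le2C_*$. Take $C_0a\le\rho\le2C_*$ and put $\Xi(s)=P_0(|S-s|\le\rho/3,\ |\Delta|>\rho/3)$. If $|\Delta|\le\rho/3$ and $R_u(\hat S)>\rho$, then Assumption 2.2 gives
$$u\ge\hat\mu\{B(\hat S,\rho)\}\ge c\rho^d-\Xi(S).$$
For large $C_0$ this forces $\Xi(S)\ge c\rho^d/2$. By Fubini's theorem, $\mathbb E_0\Xi(S)\lesssim\rho^dP_0(|\Delta|>\rho/3)$. Markov's inequality now gives
$$P_0\{R_u(\hat S)>\rho\}\lesssim P_0(|\Delta|>\rho/3).$$
Both claims follow by integrating in $\rho$. □

The next lemma is the main analytic step. We write $H^s$ for the Sobolev space on $\mathbb R^d$ and $\sigma$ for surface measure. We use two standard estimates (Stein, 1993, Chapter VIII), which are uniform for $\rho$ in a compact subset of $(0,\infty)$:

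- The Fourier transform of $\mathbf 1_{B(0,\rho)}$ is $O\{(1+|\xi|)^{-(d+1)/2}\}$.
- For fixed smooth $\psi$, the Fourier transform of $\psi\,d\sigma$ on $\partial B(0,\rho)$ is $O\{(1+|\xi|)^{-(d-1)/2}\}$.

Using such decay to control pairs at a given distance goes back at least to Falconer (1985).

**Lemma A.3 (Shell estimate).** *Let $p=\lambda+h$ satisfy $0\le p\le C_*$, where $\lambda$ lies in a fixed compact subset of $(0,\infty)$ and $h$ is supported in a fixed ball. Put $\eta=\|h\|_{H^{-1}}$ and $\rho_\lambda=(\omega_d\lambda)^{-1/d}$. Let $R(x)$ be the largest radius with $\int_{B(x,R(x))}p=1$, and put*
$$W(y)=\int p(x)\mathbf 1\{|y-x|\le R(x)\}\,dx.$$
*There is a constant $\eta_0>0$ such that, if $\eta\le\eta_0$, then $\rho_\lambda/2<R<2\rho_\lambda$, $\|W-1\|_{L_2}\lesssim\eta$, and*
$$\int\Big|\int_{B(x,R(x))}(y-x)p(y)\,dy-\int_{B(x,\rho_\lambda)}(y-x)p(y)\,dy\Big|\,dx\lesssim\eta^{1+\kappa}.\tag{A.4}$$

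*Proof.* Testing $h$ against Lipschitz cutoffs shows that $B(x,2\rho_\lambda)$ has $p$-mass at least $(3/2)^d-C\eta$. Likewise, $B(x,\rho_\lambda/2)$ has mass at most $(3/4)^d+C\eta$. This bounds $R$ when $\eta_0$ is small.

For $\rho\ne\rho_\lambda$, let $E_\rho$ be the set of $x$ for which $\rho$ lies between $\rho_\lambda$ and $R(x)$. These sets lie in a fixed ball. The mass of $B(x,\rho)$ is $\lambda\omega_d\rho^d+h*\mathbf 1_{B(0,\rho)}(x)$, so
$$|h*\mathbf 1_{B(0,\rho)}(x)|\gtrsim|\rho-\rho_\lambda|\qquad\text{for }x\in E_\rho.$$
The first Fourier estimate bounds the $H^{(d-1)/2}$ norm of this convolution by $C\eta$. Since $(d-1)/2\ge d/4$, the Sobolev embedding gives the same bound in $L_4$. Therefore
$$\mathrm{Leb}(E_\rho)\lesssim1\wedge\frac{\eta^4}{|\rho-\rho_\lambda|^4},\qquad \int\mathrm{Leb}(E_\rho)^{1/2}\,d\rho\lesssim\eta.$$
The Cauchy–Schwarz inequality and the second Fourier estimate now give, for $q\in L_2$,
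$$\int\!\!\int_{E_\rho}\Big|\int_{|z|=\rho}\psi(z)q(x+z)\,d\sigma(z)\Big|\,dx\,d\rho\lesssim\eta\,\|q\|_{H^{-(d-1)/2}}.\tag{A.5}$$

For (A.4), the constant $\lambda$ contributes zero by symmetry. Apply (A.5) with $q=h$ and $\psi(z)=z_i$. If $d\ge3$, then $\|h\|_{H^{-(d-1)/2}}\le\eta$. If $d=2$, then $\|h\|_{H^{-1/2}}\le\eta^{1/2}\|h\|_{L_2}^{1/2}\lesssim\eta^{1/2}$.

Finally,
$$W(y)-1=h*\mathbf 1_{B(0,\rho_\lambda)}(y)+\int p(x)\big[\mathbf 1\{|y-x|\le R(x)\}-\mathbf 1\{|y-x|\le\rho_\lambda\}\big]dx.$$
The first term has $L_2$ norm $O(\eta)$. So does the second, by duality and (A.5) with $\psi=1$. □

**Lemma A.4 (Population bounds).** *For $u\in(0,1)$, put $a=u^{1/d}$ and $\epsilon=1\wedge(\delta/a)$. Then*
$$\|w_u(\hat S)-r_X\|_{0,2}\lesssim\sqrt a+\epsilon,\qquad |b_u(m_0)|\lesssim a^2+\delta\epsilon^\kappa.$$

*Proof.* If $\delta\ge a$, both bounds follow from (A.1), $w_u\lesssim1$, $|v_u|\le R_u$ and Lemma A.2. Assume $\delta<a$. Extend $r$ and $f|_{\mathcal S}$ to Lipschitz functions $r$ and $\tilde f$ on $\mathbb R^d$, keeping their upper and lower bounds.

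*Step 1: Localization.* We use the following fact (Loeper, 2006, Theorem 2.2 and the proof of Proposition 3.1). The difference of two probability densities bounded by $C_*$ is the divergence of a vector field whose $L_2$ norm is at most $C_*^{1/2}$ times their 2-Wasserstein distance. The coupling $(S,\hat S)$ thus gives
$$\hat f-f=\operatorname{div}F,\qquad \|F\|_{L_2}\lesssim\delta.$$

Cover $B(0,C_*)$ by $O(a^{-d})$ grid cubes $Q$ with side $a$ and centers $z_Q$. Put $\bar\rho=(\omega_d\min_{\mathcal S}f)^{-1/d}$ and $L=\sqrt d+4\bar\rho$. Fix a smooth cutoff $0\le\zeta\le1$ that equals one on $B(0,L)$ and is supported in $B(0,2L)$. Call $Q$ *interior* if $B(z_Q,2La)\subset\mathcal S$, and then set
$$h_Q(x)=\zeta(x)\{\hat f(z_Q+ax)-f(z_Q)\},\qquad \eta_Q=\|h_Q\|_{H^{-1}}.$$
The product rule for the divergence and the Lipschitz property of $f$ give
$$\eta_Q\lesssim a+a^{-1-d/2}\|F\|_{L_2(B(z_Q,2La))}.$$
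These balls have bounded overlap, so
$$a^d\sum_Q\eta_Q^2\lesssim a^2+\epsilon^2.\tag{A.6}$$

Let $\mathcal G$ be the union of the interior cubes with $\eta_Q\le\eta_0$. If $\hat S$ lies in a non-interior cube, then either $|\Delta|>a$ or $\mathrm{dist}(S,\mathcal S^c)\lesssim a$. Together with (A.6), $\hat f\le C_*$ and Assumption 2.2(c), this yields
$$P_0(\hat S\notin\mathcal G)\lesssim a+\epsilon^2.\tag{A.7}$$

For $Q\subset\mathcal G$, apply Lemma A.3 to $p=f(z_Q)+h_Q$. After rescaling, its radii agree with $R_u$ within distance $2\bar\rho a$ of $Q$. No $x$ with $|x-y|\ge2\bar\rho a$ reaches a point $y\in Q$. Indeed, $B(x,|x-y|)$ contains a ball of radius $2\bar\rho a$ touching $y$, and that ball has mass greater than $u$. Hence, for $y\in Q$,
$$u^{-1}P_0(\hat S\text{ reaches }y)=W\{(y-z_Q)/a\}.$$

*Step 2: The weights.* Put $\tilde w(y)=u^{-1}\mathbb E_0[r(\hat S)\mathbf 1\{\hat S\text{ reaches }y\}]$. This function is bounded, and on $Q\subset\mathcal G$ it equals $\{r(y)+O(a)\}W\{(y-z_Q)/a\}$. Lemma A.3, (A.6) and (A.7) give
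$$\|\tilde w(\hat S)-r(\hat S)\|_{0,2}^2\lesssim a+\epsilon^2.$$
By Cauchy–Schwarz and Lemma A.1,
$$|w_u(y)-\tilde w(y)|^2\lesssim u^{-1}\mathbb E_0[|\Delta|^2\mathbf 1\{\hat S\text{ reaches }y\}].$$
The $\hat\mu$-integral of the right side is at most $\delta^2$. Also $\|r(\hat S)-r_X\|_{0,2}\lesssim\delta\le\epsilon$. This proves the first bound. It also bounds the second term of (A.1) by
$$C\delta(\sqrt a+\epsilon)\lesssim a^2+a\epsilon^2.\tag{A.8}$$

*Step 3: The mean displacement.* By Lemma A.2, replacing $\mathbb E_1v_u(\hat S)=\mathbb E_0[r(S)v_u(\hat S)]$ by $\mathbb E_0[r(\hat S)v_u(\hat S)]$ costs $O(a\delta)=O(a^2)$.

Define $v^\circ$ as $v_u$, but with radius $\rho(x)=a\{\omega_d\tilde f(x)\}^{-1/d}$. Exchanging $x$ and $y$ shows that $\mathbb E_0[r(\hat S)v^\circ(\hat S)]$ equals
$$\frac1{2u}\iint(y-x)\big[r(x)\mathbf 1\{|y-x|\le\rho(x)\}-r(y)\mathbf 1\{|y-x|\le\rho(y)\}\big]\hat f(x)\hat f(y)\,dx\,dy.$$
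Only pairs with $|x-y|\lesssim a$ contribute. For them, $|r(x)-r(y)|\lesssim a$ and $|\rho(x)-\rho(y)|\lesssim a^2$. For fixed $x$, the two indicators therefore differ on a set of volume $O(a^{d+1})$. The integral is $O(a^2)$.

On $Q\subset\mathcal G$, replacing $\rho(x)$ by $\rho(z_Q)$ changes $v^\circ$ by $O(a^2)$. By (A.4), (A.6) and Hölder's inequality,
$$\int_{\mathcal G}|v_u-v^\circ|\,d\hat\mu\lesssim a^2+a^{d+1}\sum_Q\eta_Q^{1+\kappa}\lesssim a^2+a\epsilon^{1+\kappa}.$$
Outside $\mathcal G$, use $|v_u-v^\circ|\le Ca+(R_u-C_0a)_+$. By (A.7) and Lemma A.2, this part contributes $O(a^2+a\epsilon^2)$. Since $a\epsilon^2\le a\epsilon^{1+\kappa}=\delta\epsilon^\kappa$, the second bound follows. □

**Proof of Theorem 3.1(a).** Let $u=(a_nt)^d$ and $\|q\|_{0,2}\le\gamma_n$. Lemma A.4 gives
$$|b_u(m_0)|\lesssim(t^2+t^{-1})\Lambda_n,\qquad |b_u(q)|\lesssim(t^2+t^{-1})\Gamma_n.\tag{A.9}$$
Take expectations, using Lemma A.1 and (A.3). □

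### A.2 Proof of Theorem 3.1(b)

We first prove three facts at unit scale. The first is the gradient formula for the distance to a measure (Chazal et al., 2011).

**Lemma A.5 (Gradient identity).** *Let $p\ge0$ be bounded, with total mass greater than $u$, possibly infinite. Define $R$ and $v$ from $p$ as $R_u$ and $v_u$ were defined from $\hat f$. Then*
$$\Phi(x)=\frac1{2u}\int_{B(x,R(x))}|y-x|^2p(y)\,dy$$
*is locally Lipschitz, and $\nabla\Phi=-v$ almost everywhere.*

*Proof.* The ball minimizes this integral among sets of mass $u$. Hence $\Phi(x+z)\le\Phi(x)-z^\top v(x)+|z|^2/2$. Thus $\Phi(x)-|x|^2/2$ is concave, with supergradient $-v(x)-x$. □

The second fact is that controls at a jump of the density are used too rarely.

**Lemma A.6 (Weights at a step).** *Let $p(x)=1+\theta\operatorname{sign}(x_1)$ with $\theta\in\{1/2,1\}$, and put*
$$W_t(y)=\frac1{\omega_dt^d}\int p(x)\,\mathbf 1\Big\{\int_{B(x,|x-y|)}p\le\omega_dt^d\Big\}dx.$$
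*There is $c_0\in(0,1/4)$ such that $W_t(y)\le1-c_0$ whenever $|t-1|\le c_0$ and $0\le y_1\le c_0$.*

*Proof.* For a unit vector $z$ with $0<z_1<1$, let $\alpha\in(0,1)$ be the average of $\operatorname{sign}(x_1)$ over $B(z,1)$. The ball $B(\pm\varrho z,\varrho)$ has mass $\omega_d\varrho^d(1\pm\theta\alpha)$. In polar coordinates, $W_1(0)$ is therefore the average over $z$ of
$$\frac12\Big(\frac{1+\theta}{1+\theta\alpha}+\frac{1-\theta}{1-\theta\alpha}\Big)=\frac{1-\theta^2\alpha}{1-\theta^2\alpha^2}<1.$$
For $t\le5/4$, the integrand defining $W_t(y)$ vanishes unless $|x-y|<2$. For almost every $x$, it is continuous in $(t,y)$ at $(1,0)$. Dominated convergence completes the proof, since $W_t(y)$ depends on $y$ only through $y_1$. □

The third fact gives the planar exponent. Two patches of fine stripes are placed one matching radius apart. A small smooth perturbation changes the radius at one patch by a fraction of a stripe, while leaving the radius at the other patch unaffected.

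Let $\mathbf e$ be the first coordinate vector. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ supported in $B(0,1/10)$, with $\chi(0)=1$. For $0<\nu<1$, define
$$G(y)=\theta\nu\Big\{\chi(y)\sin\Big(\frac{y_1+1}\nu-\frac\pi4\Big)+\chi(y-\mathbf e)\sin\frac{y_1}\nu-\chi(y+\mathbf e)\Big\},\qquad h=\partial_1G.$$
Here $\theta\in(0,1/2]$ is fixed so small that $|h|\le1/2$ for all $\nu$. The three terms are supported on a central, a right and a left disc.

**Lemma A.7 (Planar construction).** *Define $R$ and $v$ from $p=1+h$ at mass $\pi t^2$. For all sufficiently small $\nu$ and all $|t-1|\le\nu$,*
$$\int v_1(x)p(x)\,dx\le-c\nu^{3/2}.$$

*Proof.* Put
$$A(x,\varrho)=\int_{B(x,\varrho)}h,\qquad V(x,\varrho)=\int_{B(x,\varrho)}(y_1-x_1)h(y)\,dy.$$
Then $\pi R^2+A(x,R)=\pi t^2$ and $\pi t^2v_1=V(x,R)$. The divergence theorem gives
$$A(x,\varrho)=\varrho^{-1}\int_{\partial B(x,\varrho)}(y_1-x_1)G(y)\,d\sigma(y)=O(\nu),$$
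so $R=1+O(\nu)$.

The function $\Phi$ is constant outside a compact set, so Lemma A.5 gives $\int v_1=0$. Also $\int h(x)V(x,t)\,dx=0$, by antisymmetry in $(x,y)$. Therefore
$$\pi t^2\int v_1p=\int h(x)\int_t^{R(x)}\partial_\varrho V(x,\varrho)\,d\varrho\,dx,\tag{A.10}$$
where $\partial_\varrho V(x,\varrho)=\int_{\partial B(x,\varrho)}(y_1-x_1)h(y)\,d\sigma(y)$.

We use the stationary phase formula (Stein, 1993, Chapter VIII). Uniformly over $\varrho\in[1/2,2]$ and over functions $\psi$ whose derivatives of each order are uniformly bounded,
$$\int_{\partial B(x,\varrho)}\psi(y)\exp\Big(\frac{iy_1}\nu\Big)d\sigma=\sqrt{2\pi\varrho\nu}\,\sum_\pm\psi(x\pm\varrho\mathbf e)\exp\Big\{\frac{i(x_1\pm\varrho)}\nu\mp\frac{i\pi}4\Big\}+O(\nu^{3/2}).\tag{A.11}$$
In particular, $\partial_\varrho V=O(\nu^{1/2})$, and the two oscillating terms of $G$ contribute $O(\nu^{3/2})$ to $A$.

Suppose $x$ lies in the left or right disc. Circles about $x$ of radius $1+O(\nu)$ meet only the central disc, so $R(x)-t=O(\nu^{3/2})$. These points contribute $O(\nu^2)$ to (A.10).

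Now let $x$ lie in the central disc. The left disc gives $A(x,R)=2\pi\nu\,k(x)+O(\nu^{3/2})$, where
$$k(x)=\frac\theta{2\pi}\int_{|z|=1}\chi(x+z+\mathbf e)(-z_1)\,d\sigma(z)\in[0,1/2].$$
The function $k$ is smooth, does not depend on $\nu$, and has $k(0)>0$. It follows that $R(x)=t-\nu k(x)+O(\nu^{3/2})$. For $\varrho=1+O(\nu)$, applying (A.11) to the right disc gives
$$\partial_\varrho V(x,\varrho)=\theta\sqrt{2\pi\nu}\,\chi(x)\cos\Big(\frac{x_1+\varrho}\nu-\frac\pi4\Big)+O(\nu).$$

Put $\alpha=(x_1+1)/\nu-\pi/4$ and $t'=(t-1)/\nu\in[-1,1]$. The inner integral in (A.10) is
$$\theta\sqrt{2\pi}\,\nu^{3/2}\chi(x)\{\sin(\alpha+t'-k(x))-\sin(\alpha+t')\}+O(\nu^2).$$
Multiply by $h(x)=\theta\chi(x)\cos\alpha+O(\nu)$ and integrate. Terms with phase $2\alpha$ gain a factor $\nu$ on integration by parts. Thus (A.10) equals
$$\theta^2\sqrt{\pi/2}\;\nu^{3/2}\int\chi(x)^2\{\sin(t'-k(x))-\sin t'\}\,dx+O(\nu^2).$$
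The expression in braces is at most $-k(x)\cos(3/2)$, and $\cos(3/2)>0$. □

**Proof of Theorem 3.1(b).** In Example 2.4, $\mathcal S$ is a rectangle. The density $f$ depends only on $s_1$. It equals a constant $\lambda$ on the left half of $\mathcal S$ and then rises linearly to $2\lambda$. The function $r$ depends only on $s_2$, and $\beta=\beta_1\mathbf e$ with $\beta_1>0$.

Fix a closed cube $\mathcal Q=I\times\mathcal Q'$ in the interior of the left half, where $I$ is its first side. Write
$$a=a_n,\qquad\delta=\delta_n,\qquad\epsilon=1\wedge(\delta/a),\qquad\rho=a(\omega_d\lambda)^{-1/d},\qquad u=(at)^d.$$

It suffices to prove each lower bound for $b_u$, with a constant sign, on an interval $|t-1|\le t_n$ such that $t_n\sqrt M\to\infty$. Indeed, (A.3), (A.9) and Cauchy–Schwarz show that the other values of $t$ contribute $o(\Lambda_n)$, respectively $o(\Gamma_n)$.

Every map below has the form $\Psi\circ s^*$, where $\Psi$ is a bijection of $\mathcal S$ that changes only the first coordinate and gives $f/2\le\hat f\le3f/2$. Consequently $r_X=r(\hat S)$, and $R_u\lesssim a$ on $\mathcal S$ for $t\le2$.

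If a matching ball lies inside $\mathcal S$ and misses $\{\hat f\ne f\}$, then symmetry and the Lipschitz property give $|v_u|\lesssim a^2$ at its center. The centers of balls that leave $\mathcal S$ have mass $O(a)$. Hence
$$\text{points whose balls miss }\{\hat f\ne f\}\text{ contribute }O(a^2)\text{ to }\mathbb E_1|v_u(\hat S)|.\tag{A.12}$$

*Construction 1: Exact scores.* Take $\hat s=s^*$. By (A.1) and Lemma A.5,
$$b_u(m_0)=-\beta_1\int_{\mathcal S}r(s_2)f(s_1)\,\partial_1\Phi(s)\,ds.$$
As $u\to0$, the function $u^{-2/d}\Phi$ stays bounded on $\mathcal S$. For a constant $c_d>0$, it converges to $c_df^{-2/d}$ in the interior and to $c_d(f/2)^{-2/d}$ in the relative interior of each face. Integrating by parts in $s_1$ shows that $u^{-2/d}b_u(m_0)$ converges to a positive multiple of
$$\int_\lambda^{2\lambda}z^{-2/d}dz-2^{2/d}\big[z^{1-2/d}\big]_\lambda^{2\lambda}=\{1-2^{2/d}(1-2/d)\}\int_\lambda^{2\lambda}z^{-2/d}dz.$$
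This is positive because $2^x(1-x)<1$ for $0<x\le1$. Thus
$$b_u(m_0)\gtrsim a^2\qquad\text{for }|t-1|\le c_0.\tag{A.13}$$

*Construction 2: Steps and exchanges.* Assume $\epsilon^2\ge C_1a$. We choose the constants in the order $c_1$ small, $L_1\ge1$ large, and $C_1$ large. Let $\ell$ be the smallest number of the form $(15+40j)\rho$, with $j\ge0$ an integer, that exceeds $L_1(a\vee\delta)$. Put $J=\lfloor c_1\delta^2/(a\ell^2)\rfloor$. Since $Ja\le c_1$, we can choose points $z_i=z_0+40\rho i$, $1\le i\le J$, in $I$.

On each slab $|s_1-z_i|\le10\rho$, apply the increasing two-piece linear map of $s_1$ that fixes the endpoints and sends $z_i-5\rho$ to $z_i$. Call this the compression. It produces density $\lambda/2$ on the left half of the slab and $3\lambda/2$ on the right half. Define
$$\mathcal A=\bigcup_i[z_i,z_i+c_0\rho]\times\mathcal Q'.$$
Let $\mathcal A'$ be the preimage of $\mathcal A$ under the compression, and put $\mathcal A''=\mathcal A'-\ell\mathbf e$. By the choice of $\ell$, the set $\mathcal A''$ is at distance at least $9\rho$ from every slab. Since $\ell\to0$, it stays a fixed distance inside the left half of $\mathcal S$.

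Let $\Psi$ first exchange $\mathcal A'$ and $\mathcal A''$ by translation, and then compress. The exchange preserves the density. The displacement is as follows:

- On $\{\hat S\in\mathcal A\}$, $\Delta_1=\ell+O(a)$.
- On $\{\hat S\in\mathcal A''\}$, $\Delta_1=-\ell$.
- On the rest of the slabs, $\Delta_1=O(a)$. Elsewhere it is zero.

The first two events have probability of order $Ja$, and the slabs have mass $O(Ja)$. Thus $\|\Delta\|_{0,2}^2\lesssim Ja\ell^2\le c_1\delta^2$, and $\hat s\in\mathfrak S(\delta)$ for small $c_1$.

Let $|t-1|\le c_0$. The weight at a point of $\mathcal A\cup\mathcal A''$ depends on $\hat f$ only within distance $4\rho$ of that point, and $r$ varies by $O(a)$ there. Lemma A.6 with $\theta=1/2$ gives
$$w_u-r\le-c\quad\text{on }\mathcal A.\tag{A.14}$$
Near $\mathcal A''$ the density is constant, so $w_u-r=O(a)$ on that set. Also, (A.12) gives $\mathbb E_1|v_u|\lesssim a^2+Ja^2$. Substituting in (A.1),
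$$b_u(m_0)\ge Ja(c\ell-Ca\ell-Ca)-Ca^2,$$
with constants independent of $L_1$. For large $L_1$ and $n$, the bracket is at least $c\ell/2$. For large $C_1$ we have $J\ge1$, so $Ja\asymp\epsilon^2$. Since $\ell\asymp\delta/\epsilon$,
$$b_u(m_0)\ge c\,\delta\epsilon-Ca^2\qquad\text{for }|t-1|\le c_0.\tag{A.15}$$

*Construction 3: Stripes, for $d=2$.* Assume $\epsilon\le\epsilon_0$ for a small constant $\epsilon_0$, and put $\nu=\delta/\rho\asymp\epsilon$. Take a grid of points $z_i\in\mathcal Q$ with spacing $10\rho$. Their number is of order $a^{-2}$. Let $\Psi$ be the inverse of the smooth diffeomorphism
$$y\mapsto y+\rho\sum_iG\{(y-z_i)/\rho\}\,\mathbf e.$$
Then $|\Delta|\le\delta$, and $\hat f(y)=\lambda p\{(y-z_i)/\rho\}$ on $B(z_i,5\rho)$.

For $|t-1|\le\nu$, the disc $B(z_i,3\rho)$ contributes
$$\lambda\rho^3\Big\{r(z_i)\int v_1p+O(a)\Big\}$$
to the first coordinate of $\mathbb E_1v_u(\hat S)$. The remaining points are covered by (A.12). Lemma A.7 and (A.8) now give $b_u(m_0)\le-ca\epsilon^{3/2}+C(a^2+a\epsilon^2)$. For small $\epsilon_0$, therefore,
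$$b_u(m_0)\le-c\,\delta\epsilon^{1/2}+Ca^2\qquad\text{for }|t-1|\le\nu.\tag{A.16}$$
This interval is wide enough, because $\nu\sqrt M\asymp\sqrt n\,\delta\to\infty$.

*Raw matching.* Fix a large constant $C_2$. If $\delta\epsilon^\kappa\le C_2a^2$, use (A.13). Otherwise use (A.16) when $d=2$ and $\epsilon\le\epsilon_0$. In all remaining cases $\epsilon^\kappa\asymp\epsilon$, and $\epsilon^2\ge C_1a$ for large $C_2$ and $n$, so (A.15) applies. Each case gives $|b_u(m_0)|\gtrsim\Lambda_n$ with a constant sign. When $d=2$ and $\delta/a\to0$, only the smooth Constructions 1 and 3 are used.

*Adjusted matching.* If $\epsilon^2\ge C_1a$, take the map and the set $\mathcal A$ of Construction 2. Otherwise take $\hat s=s^*$, and let $\mathcal A$ consist of the points of $\mathcal S$ within $c_0\rho$ of its left face whose other coordinates lie in $\mathcal Q'$. Then (A.14) holds again, by Lemma A.6 with $\theta=1$ and unit length $2^{1/d}\rho$.

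In both cases $\hat\mu(\mathcal A)\asymp a+\epsilon^2$. Define
$$\hat g=m_0\circ\hat s^{-1}+\gamma_n\,\hat\mu(\mathcal A)^{-1/2}\,\mathbf 1_{\mathcal A}.$$
Its error is exactly $\gamma_n$, and (A.14) gives $b_u(m_0-\hat g\circ\hat s)\gtrsim\gamma_n\hat\mu(\mathcal A)^{1/2}\asymp\Gamma_n$ for $|t-1|\le c_0$. □

*Remark (Standardization).* These maps are compatible with standardization on the training fold. The learner reports $\hat s$ in the original units of $X$, except at the finitely many training covariates. There it adjusts its values affinely, so that their empirical means and variances equal the population values for $X$. Training-fold standardization then returns $\hat s$ almost everywhere.

### A.3 Proofs of Theorem 3.2 and Corollary 3.3

Number the evaluation-fold controls $1,\dots,n_0$. Let $K_j$ be the reuse count of control $j$, and put $\hat r_j=n_0K_j/(Mn_1)$.

**Lemma A.8 (Sampling fluctuations).** *Uniformly over $\hat s\in\mathfrak S(\delta_n)$ and $q\in L_2(P_0)$,*
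$$\operatorname{Var}D(q)\lesssim a_n^d\|q\|_{0,2}^2,\qquad \operatorname{Var}D(\beta^\top\hat s)=o(1/n).$$
*Moreover, $\mathbb E\{\hat r_1-r_X(X_1)\}^2$ is bounded, and it tends to zero if $\delta_n/a_n\to0$.*

*Proof.* Draw an independent treated covariate $X'$. Let $\mathcal J$ index its $M$ matches, let $j'$ be its next nearest control, and put $\mathcal J^+=\mathcal J\cup\{j'\}$. Let $\alpha_j$ be the probability that $j\in\mathcal J^+$, given the controls.

Consider the cones with apex $\hat S_j$. Truncate each cone of $\hat\mu$-mass greater than $4M/n_0$ so that it has exactly this mass. If the truncated cone contains $M+1$ other controls, then by (A.2) no point farther out in that cone has $j\in\mathcal J^+$. Given $X_j$ and any one $X_l$, the binomial Chernoff bound shows that this count falls short with probability at most $\exp(-cM)$. Hence $\mathcal E=\{\max_j\alpha_j\le CM/n\}$ satisfies
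$$\mathbb P(\mathcal E^c\mid X_l)\le p_n:=Cn\exp(-cM)\qquad\text{for every }l.$$
By Assumption 2.3, $p_n$ decays faster than every power of $n$.

Put $\Omega(q)=\mathbb E\max_{j\in\mathcal J^+}\{q(X_j)-q(X')\}^2$. The expected variance of $D(q)$ given the controls is at most $\Omega(q)/n_1$. Deleting control $j$ changes the conditional mean of $D(q)$ by
$$M^{-1}\,\mathbb E\big[\mathbf 1\{j\in\mathcal J\}\{q(X_{j'})-q(X_j)\}\mid\text{controls}\big].$$
The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) bounds the variance of this conditional mean by the sum of the expected squared changes. By Cauchy–Schwarz, that sum is at most
$$M^{-2}\,\mathbb E\sum_{j\in\mathcal J}\alpha_j\{q(X_j)-q(X_{j'})\}^2.$$
Splitting over $\mathcal E$ and its complement gives
$$\operatorname{Var}D(q)\lesssim\Omega(q)/n+np_n\|q\|_{0,2}^2.$$

In general, $\Omega(q)\lesssim\|q\|_{0,2}^2+\sum_j\mathbb E[\alpha_jq(X_j)^2]\lesssim M\|q\|_{0,2}^2$. For $q=\beta^\top\hat s$, the distance to control $j'$ is at most $R_U(\hat s(X'))$, where $U$ is independent of $X'$. Lemma A.2 and (A.3) then give $\Omega(q)\lesssim a_n^2+\delta_n^2$. This proves both variance bounds.

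For the weights, put $\bar u=M/n_0$ and $\bar r_1=\bar u^{-1}\mathbb P(1\in\mathcal J\mid\text{controls})$. The count $K_1$ is conditionally binomial, so $\mathbb E(\hat r_1-\bar r_1)^2\lesssim1/M$.

In the notation of Lemma A.1, $1\in\mathcal J$ exactly when $Z_1\le U'$, where $U'$ is the $M$th smallest of $Z_2,\dots,Z_{n_0}$. The variable $U'$ is $\mathrm{Beta}(M,n_0-M)$ and is independent of the uniform variable $Z_1$. Hence
$$\mathbb E|\bar r_1-w_{\bar u}(\hat S_1)|\le\bar u^{-1}\mathbb E|U'-\bar u|\le M^{-1/2}.$$
The function $w_{\bar u}$ is bounded, while $\bar r_1$ is bounded on $\mathcal E$ and is always at most $n$. The difference therefore tends to zero in $L_2$ as well. Lemma A.4 completes the proof. □

**Proof of Theorem 3.2.** Let $P_{z,n}$ denote the evaluation-fold average in group $z$, and put $q=m_0-\hat g\circ\hat s$. The error of the fold estimate is exactly
$$(P_{1,n}-P_1)(Y-m_0)-P_{0,n}\{r_X(Y-m_0)\}-P_{0,n}\{(\hat r-r_X)(Y-m_0)\}-D(q).$$
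The first two terms equal the fold average of $\phi$, up to $o_p(n^{-1/2})$.

Given the covariates, the control residuals are independent and centered, with bounded variances. By Lemma A.8, the third term is $O_p(n^{-1/2})$. It is $o_p(n^{-1/2})$ if $\delta_n/a_n\to0$.

For raw matching, write $m_0=\beta_0+\beta^\top\hat S-\beta^\top\Delta$. Lemma A.8 gives
$$D(m_0)-\mathcal B(m_0)=o_p(n^{-1/2})+O_p(a_n^{d/2}\delta_n).$$
The last term is $o_p(\Lambda_n)$, because $\Lambda_n\gtrsim\delta_n\sqrt{a_n}$. For adjusted matching, the same lemma gives $D(q)-\mathcal B(q)=O_p(a_n^{d/2}\gamma_n)=o_p(\Gamma_n)$.

Let $\bar{\mathcal B}$ be the average of $\mathcal B(q)$ over the two folds. We have shown that
$$\hat\tau-\tau=\frac1n\sum_{i=1}^n\phi(O_i)-\bar{\mathcal B}+o_p(\Lambda_n)+\mathrm{Rem}_n,\tag{A.17}$$
where $\mathrm{Rem}_n=O_p(n^{-1/2})$ in general, and $\mathrm{Rem}_n=o_p(n^{-1/2})$ if $\delta_n/a_n\to0$. The same expansion holds for $\hat\tau_{\rm RA}$, with $\Gamma_n$ in place of $\Lambda_n$.

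Since $\sqrt n\,\delta_n\to\infty$, boundedness of $\sqrt n\Lambda_n$ forces $\delta_n/a_n\to0$. Both efficiency claims now follow from Theorem 3.1(a).

For the negative claims, use the choices from Theorem 3.1(b) in both folds. With probability tending to one, the two biases have the same sign, so $|\bar{\mathcal B}|\gtrsim\Lambda_n$, respectively $|\bar{\mathcal B}|\gtrsim\Gamma_n$. The divergence claims follow from (A.17), and the same argument applies along subsequences.

It remains to consider a subsequence along which $\sqrt n\Lambda_n$ has a finite positive limit. Pass to a further subsequence on which the sign of the bias is constant. Then (A.17) expresses $\sqrt n(\hat\tau-\tau)$ as an asymptotically $N(0,\mathbb E\phi^2)$ variable, plus a shift of constant sign that is bounded away from zero, plus $o_p(1)$. Hence $\mathbb P(\hat\tau\le\tau)$ does not tend to $1/2$. □

**Proof of Corollary 3.3.** For raw matching, put $a_*=\delta_n^{(1+\kappa)/(2+\kappa)}$. If $a_n\ge a_*$, the first term of $\Lambda_n$ is at least $a_*^2$. If $a_n\le a_*$, the second term is at least $a_*^2$. Thus $\Lambda_n\ge a_*^2$ for every $M_n$, and $\Lambda_n\asymp a_*^2$ when $a_n\asymp a_*$. Here $a_*^2$ equals $\delta_n^{6/5}$ for $d=2$ and $\delta_n^{4/3}$ for $d=3$.

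For adjusted matching, the same argument with $a_*=\delta_n^{2/3}$ gives $\Gamma_n\ge\delta_n^{4/3}$ in every dimension. The two have the same order when $a_n\asymp a_*$. The negative statements now follow from Theorem 3.2.

For the positive statements, replace $\delta_n$ and $\gamma_n$ by $\delta_n\vee n^{-9/20}$. This enlarges the class of admissible learners and preserves $\delta_n=o(\delta_n^*)$. For $d\in\{2,3\}$, the choice $M_n=\lceil na_*^d\rceil$ then satisfies Assumption 2.3 and gives $\delta_n/a_n\to0$. Theorem 3.2 yields efficiency. □
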